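# Sparse Fourier Representations via Sampling at Capacity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, including the leading constant, how many samples of a signal of length $N$ are needed to list the frequencies that each hold a fraction $\eta$ of its energy. For $N^{-o(1)}\le\eta\le0.99$ the answer is $(1+o(1))\ln N/C(\eta)$, where $C(\eta)=\max_\kappa(\kappa\sqrt\eta-\ln I_0(\kappa))$ and $I_0$ is the modified Bessel function. A non-adaptive algorithm attains this count for worst-case signals and arbitrary $N$, in time polynomial in $\log(N)\log(M)/\eta$, where $M$ bounds the dynamic range. Adaptive samples and unlimited time do not lower it. For finding a $B$-term representation with squared error within $1+\epsilon$ of optimal, in a similar parameter range, we place the count between $(B/\epsilon)\ln N$ and $(B/\epsilon+B)\ln N$, up to a factor $1+o(1)$. The upper bound again comes from a fast algorithm.

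## 1. INTRODUCTION

Many signals are well described by a few Fourier coefficients. Let $\mathbf A$ be a complex signal of length $N$, and let $\mathbf R_{\rm opt}$ be its best approximation by $B$ frequencies. Gilbert, Guha, Indyk, Muthukrishnan and Strauss [5] showed how to find a $B$-term $\mathbf R$ with
$$\|\mathbf A-\mathbf R\|^2\le(1+\epsilon)\|\mathbf A-\mathbf R_{\rm opt}\|^2$$
by sampling, in time $\mathrm{poly}(B\log N\log M/\epsilon)$. Their central step is *identification*: produce a short list containing every frequency that is *$\eta$-heavy*, meaning that it holds at least a fraction $\eta$ of the energy.

They remark in passing that their algorithm pays for its speed with a larger sample set than slow reconstruction would use. We ask whether any such payment is necessary. *Does speed cost samples, even by one percent?* To answer this one must find the exact constant in the sample complexity, and then attain it quickly.

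Our *main result* does both for identification. Put
$$I_0(x)=\int_0^1e^{x\cos2\pi\theta}\,d\theta,\qquad C(\eta)=\max_{\kappa\ge0}\big(\kappa\sqrt\eta-\ln I_0(\kappa)\big).$$
Identification has a sharp threshold at
$$\frac{\ln N}{C(\eta)}\quad\text{samples.}$$
Slightly above the threshold, a fast non-adaptive algorithm succeeds with probability $1-o(1)$ on every signal (Theorem 6). Slightly below it, every algorithm has a signal on which it succeeds with probability $o(1)$, even if it is adaptive, has unlimited time and knows $\|\mathbf A\|$ (Theorem 10). For example, $C(0.98)\approx2.37$, so locating the tone in the "98% pure" signals of [5] takes about $0.42\ln N$ samples.

For $B$-term representations, Theorems 8 and 11 give the following counts, up to factors $1+o(1)$.

| Statement | Samples |
|---|---|
| Sufficient, non-adaptively, in time $\mathrm{poly}(B\log N\log M/\epsilon)$ | $(1/\epsilon+1)\,B\ln N$ |
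| Necessary for every algorithm | $(1/\epsilon)\,B\ln N$ |
| Necessary for non-adaptive algorithms if $B$ divides $N$ | $(1/\epsilon+3/4-O(\epsilon))\,B\ln N$ |
| Necessary, and sufficient in the same time, if $B=1$ | $\ln N/C(\epsilon/(1+\epsilon))$ |

Thus the count is $(1+o(1))(B/\epsilon)\ln N$ as $\epsilon\to0$. For fixed $\epsilon$ and $B\ge2$, a gap of a factor at most $1+\epsilon$ remains. We now relate these results to several areas.

**Sparse Fourier Transforms.** The bounds of [5] were improved in [6, 9]. Indyk and Kapralov [10] reached $O((B/\epsilon)\log N)$ samples in time nearly linear in $N$. The closest earlier result is due to Kapralov [13], who reached this count in time $(B/\epsilon)\log^{O(1)}N$. He assumes that $N$ is a power of two, that the dynamic range is polynomial, and that the optimal error is known to within a constant factor. See [2] for recent work in higher dimensions. These analyses leave the constant unspecified, and we know of no earlier determination of it for worst-case signals, at any running time. The algorithm of [13] is faster than ours and allows $B$ to be a power of $N$. Ours allows every $N$ and needs no estimate of the error.

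**Lower Bounds.** Non-adaptive linear measurements must number $\Omega(B\log(N/B))$ [3], and in fact $\Omega((B/\epsilon)\log(N/B))$ [15]. For adaptive sampling, $\Omega(B\log(N/B)/\log\log N)$ is proved in [9]. The arguments of [9, 15] use the capacity of the Gaussian channel. That capacity also gives sharp constants for support recovery from random linear measurements with random noise [12].

For identification, the Gaussian channel suggests the rate $\ln\frac1{1-\eta}=\eta+\eta^2/2+\cdots$. The true rate $C(\eta)=\eta+\eta^2/4+\cdots$ is smaller, because the worst noise for a sampling algorithm disturbs only the phase. At $\eta=0.98$ the two rates are $3.91$ and $2.37$. Our proofs use the standard strong-converse argument of channel coding [16].

**Coding Theory and Cryptography.** Our sample set is a concatenated code in the sense of Forney [4]. The outer code is the Chinese remainder code, decoded by continued fractions [14, 8]. Chinese remaindering was used in sparse Fourier algorithms by Iwen [11]. We also sample along a random progression and guess the few phases that describe the unknown tone on it. This device comes from work on hard-core bits [1, 7]. We take clipping and greedy pursuit from [5], and the reuse of estimation samples from [10]. The new ingredients are an inner code that reaches the rate $C(\eta)$ against every signal, and a pursuit that pays for identification only once.

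**Organization.** Section 2 fixes notation. Section 3 describes an ideal algorithm that explains the rate. Section 4 gives the fast algorithms, and Section 5 gives the lower bounds.

## 2. NOTATION AND PRELIMINARIES

Times and frequencies are integers mod $N$. Write $e(x)=e^{2\pi ix}$ and $\psi_\omega(t)=e(\omega t/N)$. We normalize by averages:
$$\|\mathbf F\|^2=\mathbb E_t|\mathbf F(t)|^2,\qquad \widehat{\mathbf F}(\omega)=\mathbb E_t\,\mathbf F(t)\overline{\psi_\omega(t)}.$$
Then $\sum_\omega|\widehat{\mathbf F}(\omega)|^2=\|\mathbf F\|^2$, and $\omega$ is $\eta$-heavy if $|\widehat{\mathbf F}(\omega)|^2\ge\eta\|\mathbf F\|^2$. The fractional part of $x$ is $\{x\}$. Let $\nu=N/\varphi(N)$, where $\varphi$ is Euler's function. We have $\nu\le2$ for prime powers and $\nu=O(\log\log N)$ in general.

Throughout, $\delta\in(0,1/10]$ is an arbitrary constant and $N\to\infty$. The parameters $\eta$, $B$, $\epsilon$ and $M\ge4$ may vary with $N$. Implied constants may depend on $\delta$ unless called absolute. The degrees of all polynomial bounds are absolute. Arithmetic, rounding and elementary functions have unit cost.

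Put $f=\ln I_0$, and let $\kappa=\kappa(\eta)$ be the maximizer in the definition of $C(\eta)$.

**LEMMA 1.** *The following hold for $x\ge0$ and $0<\eta\le0.999$, with absolute constants.*

1. *The function $x\mapsto f(\sqrt x)$ is increasing and concave, and $0\le f(x)\le x$.*
2. *$f'(\kappa)=\sqrt\eta$ and $\kappa=O(\sqrt\eta)$.*
3. *$\eta\le C(\eta)=O(\eta)$, $\;0\le C'(\eta)=O(1)$, and $C(\eta)=\eta+\eta^2/4+O(\eta^3)$.*

PROOF. The function $f$ is the logarithm of the moment generating function of $\cos2\pi\theta$. So it is smooth and strictly convex, and $f'$ increases from $0$ to $1$ on $[0,\infty)$. The concavity follows from the classical product $I_0(x)=\prod_n(1+x^2/j_n^2)$, where the $j_n$ are the positive zeros of the Bessel function $J_0$.

We have $f(x)=x^2/4-x^4/64+O(x^6)$. By concavity $f(x)\le x^2/4$, and hence $C(\eta)\ge\eta$. Solving $f'(\kappa)=\sqrt\eta$ gives $\kappa/\sqrt\eta=2+\eta+O(\eta^2)$ near zero. This ratio is continuous, so it is bounded on $(0,0.999]$. The remaining claims follow from $C'(\eta)=\kappa/(2\sqrt\eta)$. ∎

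## 3. AN IDEAL ALGORITHM

### 3.1 Scoring Every Frequency

Suppose that time is free and that $\|\mathbf F\|$ is known. For a small constant $\gamma>0$, define
$$K(z)=\begin{cases}z,&|z|\le1/\gamma,\\0,&\text{otherwise,}\end{cases}\qquad\qquad \ell(z)=\operatorname{Re}z-f(|z|).$$
The ideal algorithm scales the signal to norm $\kappa$, takes uniform samples, and clips them with $K$. It scores a candidate tone by rotating each sample back by the phase of that tone and summing $\ell$ over the results.

A heavy tone gains at least about $C(\eta)$ per sample. On the other hand, $e^{\ell(z)}$ has mean one under a uniform rotation of $z$. A competitor with random phases therefore reaches score $x$ with probability at most $e^{-x}$. This suggests that $\ln N/C(\eta)$ samples defeat $N$ competitors. The next lemma is the rigorous part of this picture, and the only part we use.

**LEMMA 2.** *Let $\eta\le0.99$, and let $\omega$ be $\eta$-heavy for $\mathbf F$, with $\widehat{\mathbf F}(\omega)=|\widehat{\mathbf F}(\omega)|e(\theta)$. Suppose that $\kappa/(1+\gamma)\le\lambda\|\mathbf F\|\le\kappa$. For a prime $p$, sufficiently large in terms of $\gamma$, and for $d$ mod $p$, put*
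$$Z(t)=K(\lambda\mathbf F(t))\,e(-\theta-\omega t/N),\qquad X_d(t,u)=\ell\big(Z(t)e(du/p)\big).$$
*Let $t$ mod $N$ and $u$ mod $p$ be independent and uniform. Then, with absolute constants:*

1. *$|X_d|\le2/\gamma$ and $\mathbb EX_0^2=O(\eta)$.*
2. *$\mathbb EX_0\ge C(\eta)-O(\gamma\eta)$.*
3. *$\mathbb Ee^{X_d}\le1+\gamma\eta$ for $d\ne0$.*

PROOF. We have $|\ell(z)|\le2|z|$ and $\mathbb E|Z|^2\le\kappa^2=O(\eta)$. This gives the first statement.

Since $|z-K(z)|\le\gamma|z|^2$,
$$\mathbb E\operatorname{Re}Z\ge\lambda|\widehat{\mathbf F}(\omega)|-\gamma\lambda^2\|\mathbf F\|^2\ge(1-\gamma)\kappa\sqrt\eta-\gamma\kappa^2.$$
Lemma 1 and Jensen's inequality give $\mathbb Ef(|Z|)\le f(\kappa)$. Subtracting gives the second statement.

For the third, fix $|z|\le1/\gamma$ and expand $\exp(\operatorname{Re}ze(x))$ in the exponential series. The terms of degree below $p$ have the same average over multiples $x$ of $1/p$ as over $[0,1)$. Since $du$ is uniform mod $p$,
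$$\mathbb E_u\exp\big(\operatorname{Re}ze(du/p)\big)\le I_0(|z|)+2\sum_{n\ge p}\frac{|z|^n}{n!}\le I_0(|z|)\,(1+a_p|z|^2),$$
where $a_p\to0$ as $p\to\infty$ with $\gamma$ fixed. Put $z=Z(t)$, divide by $I_0(|z|)$, and average over $t$. ∎

### 3.2 Obstacles

Four things separate this from a fast algorithm for $B$ terms.

- There is no time to score $N$ frequencies.
- The phases of a competitor depend on the same $t$ as the signal, so they need not look random.
- The norm cannot be estimated by sampling [5].
- Greedy pursuit calls identification many times, and fresh samples for even a second call would double the count.

## 4. A FEASIBLE ALGORITHM

Sections 4.1 and 4.2 supply two standard tools. Section 4.3 removes the first three obstacles, and Sections 4.4 and 4.5 remove the fourth.

### 4.1 Estimating a List of Coefficients

**LEMMA 3.** *Fix a signal $\mathbf F$ and a list $\Lambda$ of frequencies. From $O(\xi^{-2}\log(2|\Lambda|/\rho))$ uniform samples one can estimate every $\widehat{\mathbf F}(s)$, $s\in\Lambda$, to within $\xi\|\mathbf F\|$, with probability at least $1-\rho$.*

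PROOF. The variable $\mathbf F(t)\overline{\psi_s(t)}$ has mean $\widehat{\mathbf F}(s)$ and variance at most $\|\mathbf F\|^2$. An average of $O(\xi^{-2})$ copies is within $\xi\|\mathbf F\|/2$ of the mean with probability at least $0.9$. Take medians of the real and imaginary parts of $O(\log(2|\Lambda|/\rho))$ such averages, and apply the Chernoff and union bounds. ∎

### 4.2 Random Progressions

Let $\Phi_H(x)=\big|\frac1H\sum_{v=0}^{H-1}e(vx)\big|^2$ be the Fejér kernel, which takes values in $[0,1]$.

**LEMMA 4.** *Let $b$ be uniform mod $N$, and let $\sigma$ be an independent uniform unit mod $N$. For $s\ne0$ we have $\mathbb E\,\Phi_H(\sigma s/N)\le\nu/H$. Consequently, for every signal $g$ and every shift $h$,*
$$\mathbb E_{b,\sigma}\Big|\frac1H\sum_{v=0}^{H-1}g(b+\sigma v+h)-\mathbb E_tg(t)\Big|^2\le\frac{\nu\|g\|^2}{H}.$$

PROOF. Let $q>1$ be the additive order of $s$. Modulo one, $\sigma s/N$ is uniform among the $\varphi(q)$ reduced fractions with denominator $q$. For independent uniform $v,v'\in[0,H)$,
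$$\sum_{a\bmod q}\Phi_H(a/q)=q\Pr[v\equiv v'\bmod q]\le1+q/H.$$
The term $a=0$ equals one, so the expectation is at most $q/(\varphi(q)H)\le\nu/H$. By Parseval's identity in $b$, the left side of the second claim equals $\sum_{s\ne0}|\widehat g(s)|^2\,\mathbb E\,\Phi_H(\sigma s/N)$. ∎

### 4.3 Identification

We learn a heavy frequency modulo many small primes, using one block of samples for each prime. Let $\rho$ be the allowed failure probability, and let $\gamma$ be a sufficiently small absolute multiple of $\delta$. Set
$$P=\lceil5\ln N\rceil,\quad J=\Big\lceil\frac{(1+\delta)\ln N}{\ln P}\Big\rceil,\quad L=\Big\lceil\frac{(1+\delta)\ln2P}{C(\eta)}\Big\rceil,\quad Q=\Big\lceil\frac{c_\gamma\nu PJ}{\eta^2\rho}\Big\rceil,$$
where $c_\gamma$ is a sufficiently large constant. By the prime number theorem, there are distinct primes $p_1,\dots,p_J$ in $(P,2P]$.

Draw $b$ and $\sigma$ once, as in Lemma 4. Block $j$ consists of $L$ samples. For each of them, draw independent uniform integers $u\in[0,p_j)$ and $v\in[0,Q)$, and read the signal at
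$$t=b+\sigma v+\lfloor uN/p_j\rfloor.\tag{1}$$
The last term exposes the frequency modulo $p_j$. The progression makes $t$ behave as if it were independent of $u$. Its length $Q$ affects the running time but not the number $JL$ of samples.

**Figure 1: The decoder.**

> Try every power $\lambda$ of $1+\gamma$ in $[\kappa/(2\sqrt M),\kappa\sqrt M]$, all multiples $\alpha_0,\alpha_2\in[0,1)$ of $1/Q$, and all multiples $\alpha_1\in[0,1)$ of $1/Q^2$. For each such guess:
>
> 1. In each block $j$, let $r_j$ be a residue $r$ mod $p_j$ that maximizes the block average of
> $$\operatorname{Re}\Big[K(\lambda\mathbf F(t))\;e\big(-\alpha_0-\alpha_1v+\alpha_2\{uN/p_j\}-ru/p_j\big)\Big].$$
> 2. With $\Pi=\prod_jp_j$, find $Y\in[0,\Pi)$ such that $Y\equiv r_j \pmod{p_j}$ for all $j$.
> 3. For each continued-fraction convergent $y$ of $Y/\Pi$, add $Y-\Pi y$ to the list $\Lambda$ if it is an integer in $[0,N)$.

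**LEMMA 5.** *Suppose that $\eta\le0.99$, $(\log M)/(\eta\rho)=N^{o(1)}$ and $1/M\le\|\mathbf F\|^2\le M$. The decoder uses at most $(1+3\delta)\ln N/C(\eta)$ samples. Its time and list size are polynomial in $\log N\log M/(\eta\rho)$. Any given $\eta$-heavy frequency $\omega$ of $\mathbf F$ lies in $\Lambda$ with probability at least $1-\rho$.*

PROOF. We have $JL=(1+\delta)^2(1+o(1))\ln N/C(\eta)$. There are $O(Q^4\log M)$ guesses, and each takes polynomial time. It remains to prove correctness. Write $C=C(\eta)$, and regard $\omega$ as an integer in $[0,N)$.

*The right guess.* Fix a value of $\lambda$ that satisfies the hypothesis of Lemma 2. It depends only on $\mathbf F$. We use the notation of that lemma, with $p=p_j$ in block $j$. By (1),
$$\theta+\frac{\omega t}N\equiv\Big(\theta+\frac{\omega b}N\Big)+\frac{\sigma\omega}N\,v-\frac\omega N\Big\{\frac{uN}p\Big\}+\frac{\omega u}p\pmod1.$$
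Let $\alpha_0,\alpha_1,\alpha_2$ be the numbers $\{\theta+\omega b/N\}$, $\{\sigma\omega/N\}$, $\omega/N$, rounded down to their grids. The total phase error is at most $3/Q$.

Let $\overline X_d$ be the block average of $X_d(t,u)$. For this guess, the score of the residue $\omega-d$ equals $\overline X_d$, plus the block average of $f(|Z(t)|)$, plus an error of size at most $6\pi/(\gamma Q)<\gamma\eta$. The middle term does not depend on $d$. So $r_j\equiv\omega$ whenever
$$\overline X_0\ge\overline X_d+2\gamma\eta\quad\text{for all }d\ne0.\tag{2}$$

*Fixing the progression.* Consider the functions $X_0$, $X_0^2$ and $e^{X_d}$ ($d\neq 0$) of $(t,u)$, over all blocks. There are at most $3PJ$ of them. They do not depend on $b$ or $\sigma$, and all are bounded by a constant $G=G(\gamma)$.

For each function, compare its expectation under (1), given $b$ and $\sigma$, with its expectation for independent uniform $t$ and $u$. Apply Lemma 4 for each fixed $u$, and then Jensen's inequality in $u$. The difference has mean square at most $\nu G^2/Q$. So all the differences are at most $\gamma\eta$, except with probability at most
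$$3PJ\,\nu G^2/(Q\gamma^2\eta^2)\le\rho/2.$$
Fix such a pair $b,\sigma$. All samples are now independent. By Lemma 2, they satisfy
$$\mathbb EX_0\ge C-c_1\gamma\eta,\qquad\mathbb EX_0^2=O(\eta),\qquad\mathbb Ee^{X_d}\le1+2\gamma\eta\quad(d\ne0),$$
where $c_1$ is absolute.

*One block.* Since $|X_0|\le2/\gamma$ and $\eta L=\Omega(\ln P)$, Bernstein's inequality gives
$$\Pr\big[\overline X_0<C-(c_1+1)\gamma\eta\big]\le\exp(-\Omega(\gamma^2\eta L))=P^{-\Omega(1)}.$$
For $d\ne0$, Markov's inequality applied to $e^{L\overline X_d}$ gives
$$\Pr\big[\overline X_d>C-(c_1+3)\gamma\eta\big]\le\exp\big(-L(C-(c_1+5)\gamma\eta)\big)\le(2P)^{-1-\delta/2}.$$
Here we used $\eta\le C$ and took $\gamma\le\delta/(4c_1+20)$. There are fewer than $2P$ values of $d$. So (2) fails with probability at most $P^{-c}$, for a constant $c>0$.

*All blocks.* The probability that more than $\delta J/5$ blocks fail is at most
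$$2^JP^{-c\delta J/5}=N^{-\Omega(1)}\le\rho/2.$$
Suppose this does not happen, and let $w$ be the product of the primes of the failed blocks. For large $N$ we have $w^2\le(2P)^{2\delta J/5}\le P^{0.45\delta J}$. Hence
$$\Pi/w^2\ge P^{(1-0.45\delta)J}\ge N^{1+\delta/10}\ge2N.$$
The number $\Pi/w$ divides $Y-\omega$, say $Y-\omega=a\Pi/w$. Thus
$$\Big|\frac Y\Pi-\frac aw\Big|=\frac\omega\Pi<\frac1{2w^2}.$$
By Legendre's theorem, a fraction satisfying this inequality is a convergent of $Y/\Pi$. So step 3 lists $\omega$. ∎

**THEOREM 6.** *Suppose that $\eta\le0.99$ and $(\log M)/(\eta\rho)=N^{o(1)}$. There is an algorithm that takes at most $(1+\delta)\ln N/C(\eta)$ non-adaptive samples, runs in time $\mathrm{poly}(\log N\log M/(\eta\rho))$, and outputs at most $2/\eta$ frequencies with estimates of their coefficients. For every $\mathbf F$ with $1/M\le\|\mathbf F\|^2\le M$, with probability at least $1-\rho$, the list contains all $\eta$-heavy frequencies and each estimate has error at most $\sqrt\eta\|\mathbf F\|/10$.*

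PROOF. Apply Lemma 5 with $\delta/4$ and $\eta\rho/2$ in place of $\delta$ and $\rho$. There are at most $1/\eta$ heavy frequencies, so all are listed with probability at least $1-\rho/2$.

Estimate the listed coefficients by Lemma 3, with $\xi=\sqrt\eta/10$ and failure probability $\rho/2$. The list has size $N^{o(1)}$, so this takes $o(\ln N/\eta)=o(\ln N/C(\eta))$ further samples. Keep the $\lfloor2/\eta\rfloor$ largest estimates. A frequency ranked at or above a heavy one has a coefficient of size at least $0.8\sqrt\eta\|\mathbf F\|$. There are at most $2/\eta$ such frequencies, so no heavy one is discarded. ∎

Taking $\rho=1/\ln N$ gives the identification result of the introduction.

### 4.4 Reusable Estimates

We turn to $B$-term representations. Assume from now on that $0<\epsilon\le1$, $\|\mathbf A\|^2\le M$, and
$$(\nu+1/\epsilon)\,\log(B\log N\log M)=o(\log N).\tag{3}$$
For fixed $\epsilon$ and prime-power $N$, this says that $B\log M=N^{o(1)}$. As in [5], errors below one are treated as below the working precision. So we put
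$$D=\max(\|\mathbf A-\mathbf R_{\rm opt}\|^2,1),$$
and call $\mathbf R$ *near-optimal* if it has at most $B$ terms and $\|\mathbf A-\mathbf R\|^2\le(1+\epsilon)D$.

Define
$$\epsilon'=(1-\delta)\epsilon,\qquad\tau^2=\epsilon'D/B,\qquad S=\{s:|\widehat{\mathbf A}(s)|\ge\tau/3\},\qquad k=\lceil11B/\epsilon\rceil.$$
The algorithm does not know $D$, $\tau$ or $S$. Treating the $B$ largest coefficients separately gives
$$|S|\le B+9D/\tau^2\le k,\qquad\sum_{s\notin S}|\widehat{\mathbf A}(s)|^2\le D+B\tau^2/9\le k\tau^2.\tag{4}$$
The next lemma adapts an idea of Indyk and Kapralov [10].

**LEMMA 7.** *From $O(\nu k\log(k\log N))$ non-adaptive samples one can compute estimates $\mathrm{est}(\mathbf F,s)$ with the following property. With probability $1-o(1)$, simultaneously for all $s\in S$ and all $\mathbf F$ whose spectrum agrees with that of $\mathbf A$ outside $S$,*
$$|\mathrm{est}(\mathbf F,s)-\widehat{\mathbf F}(s)|\le(\delta/4)\max(\|\widehat{\mathbf F}\|_\infty,\tau).$$

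PROOF. Draw a new pair $b,\sigma$. Average $\mathbf F(t)\overline{\psi_s(t)}$ over $t=b+\sigma(v-v')$ with $v,v'\in[0,H)$. This reads fewer than $2H$ positions and gives
$$\sum_\omega\widehat{\mathbf F}(\omega)\,\psi_{\omega-s}(b)\,\Phi_H(\sigma(\omega-s)/N).$$
The term $\omega=s$ is $\widehat{\mathbf F}(s)$. Let $V$ be the sum of the terms with $\omega\notin S$, and let
$$U=\sum_{\omega\in S\setminus\{s\}}\Phi_H(\sigma(\omega-s)/N).$$
The error is at most $\|\widehat{\mathbf F}\|_\infty U+|V|$, and neither $U$ nor $V$ depends on the choice of $\mathbf F$.

Lemma 4 and (4) give $\mathbb EU\le k\nu/H$. Using also orthogonality in $b$ and $\Phi_H^2\le\Phi_H$, we get $\mathbb E|V|^2\le k\tau^2\nu/H$. So for a suitable $H=O(k\nu/\delta^2)$, with probability at least $0.9$ we have both $U\le\delta/12$ and $|V|\le\delta\tau/12$.

Repeat $O(\log(k\log N))$ times. With probability $1-o(1)$, each $s\in S$ satisfies these bounds in a majority of the repetitions. Let est be the median, taken separately in the real and imaginary parts. This loses a factor $\sqrt2$, and $\sqrt2\,\delta/6<\delta/4$. ∎

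### 4.5 Greedy Pursuit on One Sample Set

**THEOREM 8.** *Under (3), there is a non-adaptive algorithm that finds a near-optimal representation with probability $1-o(1)$, in time $\mathrm{poly}(B\log N\log M/\epsilon)$. Its number of samples is at most*
$$\frac{(1+\delta)\ln N}{C\big(\epsilon/(B(1+\epsilon))\big)}\le(1+\delta)\Big(\frac1\epsilon+1\Big)B\ln N.$$

PROOF. Put
$$\eta=\frac{(1-\delta)\epsilon'}{B(1+\epsilon')},\qquad n=k\lceil\log_2(4MB/\epsilon)\rceil.$$
Draw one sample set for Theorem 6, with this $\eta$, with $\rho=1/(n\ln N)$, and with $2MB/\epsilon$ in place of $M$. Independently, draw one sample set for Lemma 7. Run the loop in Figure 2.

**Figure 2: Greedy pursuit.**

> Start with $\mathbf R_0=0$. For $i=0,\dots,n-1$:
>
> 1. Apply Theorem 6 to $\mathbf F=\mathbf A-\mathbf R_i$. Keep the frequencies whose estimates are at least half the largest estimate in absolute value.
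> 2. Among these, choose $s$ to maximize $|\mathrm{est}(\mathbf F,s)|$, breaking ties toward the smallest $s$.
> 3. Set $\mathbf R_{i+1}=\mathbf R_i+\mathrm{est}(\mathbf F,s)\psi_s$.
>
> Stop early if the list is empty, or if the step would bring the number of distinct chosen frequencies above $k$.

Let $\Gamma$ be the set of chosen frequencies. The residuals may depend on the identification samples, so Theorem 6 does not apply to them directly. We show that the loop follows another process that does not depend on those samples.

*The reference run.* Fix estimation samples for which Lemma 7 holds. The reference run omits step 1, maximizes over $S$ in step 2, and stops as soon as $\|\widehat{\mathbf F}\|_\infty\le\tau$.

Consider one of its steps, and let $x=\|\widehat{\mathbf F}\|_\infty>\tau$. This maximum is attained in $S$. By Lemma 7, the chosen coefficient has size at least $(1-\delta/2)x$ before the update and at most $\delta x/4$ after it. So it is at least halved, and no other coefficient changes. In particular, $|\widehat{\mathbf F}|\le|\widehat{\mathbf A}|$ pointwise throughout.

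Each coefficient starts with size at most $\sqrt M$ and is chosen only while its size is at least $\tau/2$. Since $\tau^2\ge\epsilon/(2B)$, the run stops within $n$ steps.

Before it stops, we have $\epsilon/(2B)\le\|\mathbf F\|^2\le M$ and
$$\|\mathbf F\|^2\le Bx^2+D\le B(1+1/\epsilon')x^2=(1-\delta)x^2/\eta.\tag{5}$$
So both the largest coefficient and the chosen one belong to $\eta$-heavy frequencies.

*The actual run agrees with it.* The reference residuals are independent of the identification samples. By a union bound, Theorem 6 succeeds on all of them with probability $1-o(1)$.

Suppose it does, and that the two runs agree so far. By (5), the estimates in step 1 have error at most $x/10$, so the largest has size between $0.9x$ and $1.1x$. Every frequency that is kept has $|\widehat{\mathbf F}(s)|\ge0.35x>\tau/3$, and hence lies in $S$. The reference choice is listed and has an estimate of size at least $0.85x$, so it is kept. Step 2 therefore makes the reference choice.

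By induction, the last iterate $\mathbf R_*$ of the reference run is one of the actual iterates. It satisfies
$$\|\mathbf A-\mathbf R_*\|^2\le B\tau^2+D\le2D,$$
and $\Gamma$ contains every $s$ with $|\widehat{\mathbf A}(s)|>\tau$. We assume nothing about later iterates.

*Choosing an iterate.* The algorithm cannot recognize $\mathbf R_*$, but it can find an iterate whose error is $O(D)$. Take $O(\log(n\log N))$ groups of $40k$ fresh uniform samples. For each $i$, compute the median over the groups of the empirical mean of $|\mathbf A-\mathbf R_i|^2$. Let $\widetilde{\mathbf R}$ be an iterate with the least median.

By Markov's inequality, a group gives $|\mathbf A-\mathbf R_*|^2$ a mean of at most $20D$ with probability at least $0.9$. The signal $\mathbf G=\mathbf R_i-\mathbf R_*$ has at most $k$ frequencies, so $\mathbb E_t|\mathbf G(t)|^4\le k\|\mathbf G\|^4$. By Chebyshev's inequality, a group gives $|\mathbf G|^2$ a mean of at least $\|\mathbf G\|^2/2$ with probability at least $0.9$. So with probability $1-o(1)$, for every $i$, at least two thirds of the groups have both properties.

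The median for $\mathbf R_*$, and therefore that for $\widetilde{\mathbf R}$, is then at most $20D$. Hence some group has both properties for $\widetilde{\mathbf R}$ and also gives $|\mathbf A-\widetilde{\mathbf R}|^2$ a mean of at most $20D$. The triangle inequality on that group yields $\|\widetilde{\mathbf R}-\mathbf R_*\|^2/2\le80D$. Thus $\|\mathbf A-\widetilde{\mathbf R}\|\le15\sqrt D$.

*The output.* Apply Lemma 3 to $\mathbf A-\widetilde{\mathbf R}$ and $\Gamma$, with fresh samples, $\xi=\delta\epsilon/(135\sqrt B)$ and failure probability $1/\ln N$. Adding back the coefficients of $\widetilde{\mathbf R}$ estimates each $a_s=\widehat{\mathbf A}(s)$, $s\in\Gamma$, to within
$$g=(\delta\epsilon/9)\sqrt{D/B}.$$
Let $\mathbf R$ consist of the $\min(B,|\Gamma|)$ largest estimates. Let $S_1$ be its set of frequencies, and let $S_0$ be that of $\mathbf R_{\rm opt}$. Then
$$\|\mathbf A-\mathbf R\|^2\le D+\sum_{s\in S_0\setminus S_1}|a_s|^2-\sum_{s\in S_1\setminus S_0}|a_s|^2+Bg^2.$$
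The frequencies of $S_0\setminus\Gamma$ contribute at most $B\tau^2=\epsilon'D$. Since $|S_1|\ge|S_0\cap\Gamma|$, the other $s\in S_0\setminus S_1$ can be matched with distinct $s'\in S_1\setminus S_0$. Each pair satisfies $|a_s|\le|a_{s'}|+2g$. By Cauchy–Schwarz, $\sum|a_{s'}|\le\sqrt{BD}$. Therefore
$$\|\mathbf A-\mathbf R\|^2\le(1+\epsilon')D+4g\sqrt{BD}+5Bg^2\le(1+\epsilon)D.$$

*The cost.* The time bound is clear. Apart from identification, the number of samples is
$$O\big((\nu+1/\epsilon)(B/\epsilon)\log(B\log N\log M)\big).$$
By (3) this is $o((B/\epsilon)\ln N)=o(\ln N/C(\eta))$. Let $\eta_*=\epsilon/(B(1+\epsilon))$. Since $\eta\ge(1-\delta)^2\eta_*$, Lemma 1 gives $C(\eta)\ge(1-O(\delta))C(\eta_*)$ with an absolute constant. Running the algorithm with a small constant multiple of $\delta$ gives the stated count. ∎

## 5. LOWER BOUNDS

We plant a random tone and use the signal as a noisy channel. The following lemma is the usual strong converse, in the form we need.

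**LEMMA 9.** *Let $\omega$ be uniform mod $N$. Given $\omega$, let the values $\mathbf A(t)$ be independent, with densities $q_{\omega,t}$. Let $q_t$ be positive densities that do not depend on $\omega$. Suppose that $\ln(q_{\omega,t}/q_t)(\mathbf A(t))$ has the same law for all $\omega$ and $t$, with mean $\mu>0$ and variance $O(\mu)$. If an adaptive algorithm takes at most $(1-\delta)\ln N/\mu$ samples and lists $N^{o(1)}$ frequencies, then it lists $\omega$ with probability $o(1)$.*

PROOF. Fix the algorithm's coins. We may assume that it reads exactly $m\le(1-\delta)\ln N/\mu$ distinct positions. Let $W$ be the log-likelihood ratio of its observations, comparing the densities $q_{\omega,t}$ with the densities $q_t$.

Each new value is independent of the past, so $W$ is a sum of $m$ independent copies of the given law. By Chebyshev's inequality, $W\le(1-\delta/2)\ln N$ except with probability $O(1/\ln N)$.

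Given $\omega$, the probability that this bound holds and $\omega$ is listed is at most $N^{1-\delta/2}$ times the probability that $\omega$ is listed under the densities $q_t$. The latter probabilities sum over $\omega$ to at most $N^{o(1)}$. Averaging over $\omega$ gives at most $N^{-\delta/2+o(1)}$. ∎

**THEOREM 10.** *Let $\eta\le0.99$ and $1/\eta=N^{o(1)}$. Consider any adaptive algorithm that takes at most $(1-\delta)\ln N/C(\eta)$ samples and lists $N^{o(1)}$ frequencies. There is a signal with $|\mathbf A(t)|=1$ for all $t$, having an $\eta$-heavy frequency that the algorithm lists with probability $o(1)$.*

PROOF. By Lemma 1, we can choose $\eta'=(1+c\delta)\eta\le0.999$, with $c>0$ absolute, such that $C(\eta')\le(1+\delta/2)C(\eta)$. Let $\kappa'=\kappa(\eta')$. For uniform $\omega$, put
$$\mathbf A(t)=\zeta_t\,\psi_\omega(t),$$
where the $\zeta_t$ are independent points of the unit circle with the von Mises density $e^{\kappa'\operatorname{Re}\zeta}/I_0(\kappa')$.

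We have $\mathbb E\zeta_t=f'(\kappa')=\sqrt{\eta'}$. By Hoeffding's inequality, with probability $1-o(1)$ all Fourier coefficients of $\mathbf A-\sqrt{\eta'}\psi_\omega$ have size at most $N^{-1/3}$. In that case $\omega$ is $\eta$-heavy.

Let $q_t$ be uniform on the circle. The log-likelihood ratio is $\kappa'\operatorname{Re}\zeta_t-f(\kappa')$. Its mean is $C(\eta')$, and its variance is at most $\kappa'^2=O(C(\eta'))$. By Lemma 9, with $\delta/2$, the algorithm lists $\omega$ with probability $o(1)$. Averaging gives a single signal as claimed. ∎

**THEOREM 11.** *Let $\epsilon\le1$ and $B/\epsilon=N^{o(1)}$. The following statements concern the worst-case probability of finding a near-optimal representation, over signals with $\|\mathbf A\|^2\le4$.*

1. *With at most $(1-\delta)(B/\epsilon)\ln N$ adaptive samples, it is $o(1)$.*
2. *If $B=1$, then with at most $(1-\delta)\ln N/C(\epsilon/(1+\epsilon))$ adaptive samples, it is $o(1)$.*
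3. *If $B$ divides $N$, then with at most $(1-\delta)B\ln N/C(\epsilon/(1+\epsilon))$ non-adaptive samples, it is at most $1-\delta/2+o(1)$.*

PROOF. For the first statement, put $a^2=(1+\delta/2)\epsilon/B$ and
$$\mathbf A=a\sum_{j=1}^B\psi_{\omega_j}+\mathbf G.$$
Here the $\omega_j$ are independent and uniform, and the $\mathbf G(t)$ are independent standard complex Gaussians.

Fix $j$ and condition on the other frequencies. Let $q_t$ be the density of $\mathbf A(t)$ with the $j$th tone removed. The log-likelihood ratio is $a^2+2a\operatorname{Re}(\mathbf G(t)\overline{\psi_{\omega_j}(t)})$, which is Gaussian with mean $a^2$ and variance $2a^2$. By Lemma 9, the output $\mathbf R$ uses $\omega_j$ with probability $o(1)$. So with probability $1-o(1)$ it uses at most $\delta B/8$ of the planted frequencies.

With probability $1-o(1)$, the $\omega_j$ are also distinct, $|\|\mathbf G\|^2-1|\le N^{-1/3}$, and $\|\widehat{\mathbf G}\|_\infty\le N^{-1/3}$. Then $\|\mathbf A\|^2\le4$ and $D\le1+N^{-1/3}$. The energy of $\mathbf A$ outside the frequencies of $\mathbf R$ is at least
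$$1+(1-\delta/8)Ba^2-O(BN^{-1/3})\ge1+(1+\delta/4)\epsilon-o(\epsilon).$$
This exceeds $(1+\epsilon)D$.

For the other two statements, put $\eta=\epsilon/(1+\epsilon)$ and $N'=N/B$. Let $\mathbf A'$ be the random signal from the proof of Theorem 10, with length $N'$, planted frequency $\omega$, and $\delta/3$ in place of $\delta$. Choose $h\in[0,B)$ uniformly. Set $\mathbf A(h+Bt)=2\sqrt B\,\mathbf A'(t)$, and let $\mathbf A$ vanish elsewhere. Then
$$\|\mathbf A\|^2=4,\qquad|\widehat{\mathbf A}(s)|^2=(4/B)\,|\widehat{\mathbf A'}(s\bmod N')|^2.$$
With probability $1-o(1)$, the optimal error is at most $4(1-\eta')+o(\epsilon)$, while every $B$-term representation with no frequency congruent to $\omega$ mod $N'$ has error at least $4-o(\epsilon)$. Since $(1+\epsilon)(1-\eta')=1-\Omega(\epsilon)$, a near-optimal representation lists $\omega$ mod $N'$. For $B=1$, the proof of Theorem 10 now gives the second statement.

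For the third, apply Markov's inequality to the choice of $h$. With probability at least $\delta/2$, at most $(1-\delta/2)\ln N/C(\eta)$ sample positions are congruent to $h$ mod $B$. This event is independent of $\mathbf A'$, and $\ln N'=(1-o(1))\ln N$. So on this event the algorithm lists $\omega$ mod $N'$ with probability $o(1)$. ∎

By Lemma 1, $1/C(\epsilon/(1+\epsilon))=1/\epsilon+3/4+O(\epsilon)$. This gives the third row of the table in Section 1.

## 6. CONCLUSION

Heavy frequencies can be identified at the rate $C(\eta)$ per sample in time polynomial in $\log N\log M/\eta$, and no algorithm achieves a higher rate. To first order, then, speed costs no samples, and neither adaptivity nor knowledge of the norm saves any. The same holds for near-optimal representations when $B=1$ or $\epsilon\to0$.

These results are asymptotic. The $o(1)$ terms decay slowly, and we have not tried to lower the degree of the running time. We also leave open the constant for fixed $\epsilon$ and $B\ge2$. When $B$ divides $N$ and sampling is non-adaptive, Theorem 11 suggests the value $B/C(\epsilon/(1+\epsilon))$. Reaching it would seem to require decoding several frequencies jointly.
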